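\documentclass[11pt]{article}
\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{One Spectral Norm Gives Mesoscopic Almost Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
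The main theorem behind the MALT adversarial attack of Melamed, Yehudai and Shamir bounds the change in the gradient of a trained two-layer network in directions orthogonal to the data. We replace its covering argument by a deterministic inequality and a one-line Gaussian integral. The resulting bound holds at every width, simultaneously for all inputs and training times, and is optimal up to an absolute constant. For widths within a logarithmic factor of the dimension it implies the original bound, constant included. We then show that the original bound is false for much wider and for much narrower networks. In fact, gradient descent can turn our deterministic inequality into an equality, so no better general estimate exists.
\end{abstract}

\section{Introduction}

A standard explanation for adversarial examples is that neural networks are close to linear over the distances that an attack travels (\citet{goodfellow}). \citet{malt} built the MALT attack on this idea, and supported it with a theorem about networks $N$ with two layers, width $m$ and an $L$-smooth activation, trained on data from an $\ell$-dimensional subspace $P\subset\reals^d$. Write $n=d-\ell$, and let $\Pi$ be the orthogonal projection onto $P^\perp$. Their Theorem~4.1 asserts that with probability $>1-\delta$, all $\bx\in P$ and all $\bv\in P^\perp$ with $\norm{\bv}\le R$ satisfy
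\begin{equation}\label{eq:original}
\norm{\Pi\left(\nabla N(\bx+\bv)-\nabla N(\bx)\right)}\le LR\cdot B~,\qquad
B:=20\left(\sqrt{\frac{\log(m/\delta)}{n}}+\frac{\log(1/\delta)}{m}\right).
\end{equation}
The argument estimates all moments of each neuron's contribution, applies Bernstein's inequality, takes a union bound over a net of pairs of vectors, and controls the discretization error with a second concentration inequality.

In this paper we prove the estimate with $B$ replaced by
\begin{equation}\label{eq:A}
A:=\frac{3(m+n)+8\log(1/\delta)}{d\sqrt m}~.
\end{equation}
The proof has two steps. Let $W$ be the part of the first layer that acts on $P^\perp$, which training never changes. Smoothness alone bounds the left side of \eqref{eq:original} by $LR\norm{W}^2/\sqrt m$. Multiplying $W$ by one independent Gaussian vector then bounds $\norm{W}$. There is no net and no union bound, and the only tail estimate used is Markov's inequality.

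For $d/\log d\le m\le d\log d$ and large $d$ we have $A\le B$, so \eqref{eq:original} follows as stated. For $m=\Theta(d)$ we also save a factor of $\sqrt{\log m}$. We do not prove \eqref{eq:original} for all widths, because \emph{in that generality it is false}. It fails, for example, for $\ell=1$ and large $d$ when $m=d^2$ or $m=\lfloor\sqrt d\rfloor$, even at a single training point.

Our bound is instead the strongest form of the theorem that is true. We exhibit a training run that attains $LR\norm{W}^2/\sqrt m$ exactly, at every width. It follows that for $\delta\le 1/2$, every correct substitute for $B$ is at least an absolute constant times $A$. Moreover, for fixed $\delta$ and $n\to\infty$, the same proof with tuned constants gives \eqref{eq:original}, with $20+o(1)$ in place of $20$, at all parameters where \eqref{eq:original} is true.

\section{Related Works}

\textbf{Linearity of random and trained networks \quad}
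The net argument of \citet{malt} is adapted from \citet[Lemmas~6 and~7]{bubeck}, who treat an untrained network around a fixed input. There the output signs are independent of the first layer, which produces cancellations at large width. We do not reprove that result. Untrained networks are studied further in \citet{montanari}, and lazily trained ones in \citet{wang}. The subspace model, and the observation that training leaves the weights on $P^\perp$ untouched, come from \citet{subspace}. Our lower bound on the gradient is the conditioning argument of \citet[Lemma~3]{bubeck} and \citet[Theorem~4.1]{subspace}.

\medskip\noindent
\textbf{Curvature and spectral norms \quad}
Bounding the curvature of a network through its weight matrices is a standard technique. \citet{singla} use it to certify robustness, and our first step is a bound of the same kind, restricted to $P^\perp$. \citet{dohmatob} derive subspace attacks from Lipschitz continuity of the gradient. Our contribution is to show that in the present model this elementary bound replaces the net argument, and is attained by gradient descent.

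\medskip\noindent
\textbf{Norms of Gaussian matrices \quad}
The estimate we need on $\norm{W}$ is classical, and known with better constants (\citet{davidson}). We prove it directly, so that no net or comparison theorem is hidden in a citation. The idea of testing an operator norm on a random vector appears in \citet{dixon} and \citet{sankar}. Replacing a net by an average is also the principle of the PAC-Bayesian approach to random matrices (\citet{oliveira}).

\section{Almost Linearity from the Spectral Norm}\label{sec:main}

We first state the bounds, and then show that they cannot be improved.

\subsection{Bounds Orthogonal to the Data Subspace}\label{sec:bounds}

The setting is that of \citet{malt}. The results of this subsection are proved in Appendix~\ref{app:bounds}.

\medskip\noindent
\textbf{Model.} Let $N(\bx)=\sum_{i=1}^m u_i\sigma(\bw_i^\top\bx)$ for $\bx\in\reals^d$, where $\sigma'$ is $L$-Lipschitz and $\sigma'\ge\beta>0$. The initial weights are independent, with $\bw_i\sim\Ncal(\mathbf 0,\frac1d I)$ and $u_i$ uniform on $\{\pm1/\sqrt m\}$.

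\medskip\noindent
\textbf{Data.} The examples $(\bx_j,y_j)$, $j=1,\dots,r$, belong to $P\times\{\pm1\}$, where $P$ is a subspace of dimension $1\le\ell<d$. We identify $P^\perp$ with $\reals^n$ through an orthonormal basis.

\medskip\noindent
\textbf{Loss and training.} The $u_i$ are frozen, and the $\bw_i$ follow gradient descent on $\sum_j\mathcal L(y_j,N(\bx_j))$ for a differentiable loss $\mathcal L$. The step size and the number of steps are arbitrary but fixed in advance. The gradient of the objective in $\bw_i$ is
\[
\sum_{j=1}^r \partial_2\mathcal L(y_j,N(\bx_j))\,u_i\,\sigma'(\bw_i^\top\bx_j)\,\bx_j~.
\]
This vector lies in $P$, and does not depend on the $P^\perp$-components of any of the weights. Hence the $m\times n$ matrix $W$ with rows $\Pi\bw_i$ is constant during training, and is independent of the output weights and the trained $P$-components jointly. We write $W=G/\sqrt d$, so that $G$ has independent standard Gaussian entries.

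\medskip\noindent
\textbf{Gradient difference.} For $\bv\in P^\perp$ put
\[
\Delta(\bx,\bv):=\Pi\left(\nabla N(\bx+\bv)-\nabla N(\bx)\right).
\]
The network is almost linear around $\bx$ if $\norm{\Delta(\bx,\bv)}$ is small relative to $\norm{\Pi\nabla N(\bx)}$. Matrix norms are spectral norms, and logarithms are natural. Our main result is the following.

\begin{theorem}\label{thm:upper}
Let $d,\ell,m$ be arbitrary and let $\delta\in(0,1)$. With probability $>1-\delta$, at every step of training, for all $\bx\in\reals^d$ and all $\bv\in P^\perp$,
\[
\norm{\Delta(\bx,\bv)}\;\le\; L\norm{\bv}\,\frac{\norm{W}^2}{\sqrt m}\;\le\; L\norm{\bv}\,\frac{3(m+n)+8\log(1/\delta)}{d\sqrt m}~.
\]
The first inequality holds for every initialization. In particular, \eqref{eq:original} holds whenever
\begin{equation}\label{eq:window}
\frac{n}{11\log(m/\delta)}\le m\le\min\left\{11\,d\log(m/\delta),\;6d^2\right\}.
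\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\bx\in P$ and suppose that $n\ge4\log(1/\delta)$. With probability $>1-\delta$,
\[
\norm{\Pi\nabla N(\bx)}\ge\beta\,\sqrt{\frac nd}\;\sqrt{1-2\sqrt{\frac{\log(1/\delta)}{n}}}~.
\]
\end{theorem}

Dividing the first bound by the second gives almost linearity.

\begin{corollary}\label{cor:linear}
Let $d\to\infty$ with $L=O(1)$, $\beta=\Omega(1)$, $n=\Omega(d)$ and $R=o\left(\min\{\sqrt m,\,d/\sqrt m\}\right)$. For each $\bx\in P$, with probability $1-e^{-\Omega(d)}$,
\[
\sup_{\bv\in P^\perp,\ \norm{\bv}\le R}\norm{\Delta(\bx,\bv)}=o\left(\norm{\Pi\nabla N(\bx)}\right).
\]
For $m=\Theta(d)$ this covers the whole mesoscopic range $R=o(\sqrt d)$.
\end{corollary}

These two statements correspond to Theorem~4.2 and Corollary~4.3 of \citet{malt}, and each includes a correction. The factor $\sqrt{n/d}$ is absent from their lower bound, but is necessary (see Appendix~\ref{app:lower}). Their corollary allows $R=o(\sqrt d)$ for all $m=\Omega(d)$, which Theorem~\ref{thm:leaky} below rules out as soon as $m/d\to\infty$.

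\subsection{Optimality of the Bounds}\label{sec:tight}

The first inequality of Theorem~\ref{thm:upper} ignores the signs $u_i$. This costs nothing, because training can move each neuron to a region where $\sigma''$ has the sign of $u_i$. In both examples below, the dataset is a single pair $(\bx_1,1)$ with $\bx_1\in P$ a unit vector, and the loss is the logistic loss $\log(1+e^{-yN})$. The proofs are in Appendix~\ref{app:tight}, and are not needed for Section~\ref{sec:bounds}.

\begin{theorem}\label{thm:equality}
Fix any $d,\ell,m$, any $L,\beta,R>0$ and any step size $\eta>0$, and let $\sigma(z)=\beta z+\frac L2 z|z|$. For every initialization, at all sufficiently late steps of training,
\[
\Delta(\bx_1,\bv)=\frac{L}{\sqrt m}\,W^\top W\bv\qquad\text{for all }\bv\in P^\perp\text{ with }\norm{\bv}\le R~.
\]
\end{theorem}

Call a number $b$ \emph{valid} for $(d,\ell,m,\delta)$ if \eqref{eq:original}, with $b$ in place of $B$, holds with probability at least $1-\delta$ for every radius, activation, dataset and training procedure allowed above. The original theorem claims that $B$ is always valid.

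\begin{corollary}\label{cor:valid}
The following hold, and remain true if validity is only required for an input $\bx\in P$ that is fixed before the initialization.
\begin{enumerate}
\item A number $b$ is valid if and only if $\Pr\left(\norm{W}^2/\sqrt m\le b\right)\ge1-\delta$.
\item There is an absolute constant $C$ such that for $\delta\le1/2$, every valid $b$ satisfies $A\le Cb$.
\item Fix $\delta$ and let $d,m\to\infty$ with $n=\Omega(d)$. If $m=\omega(d\log d)$ or $m=o(d/\log d)$, then $B$ is not valid for large $d$.
\end{enumerate}
\end{corollary}

Thus, in the regime of the third item, the range in \eqref{eq:window} is the correct one up to constants. The constants themselves are treated in Appendix~\ref{app:constant}.

Theorem~\ref{thm:equality} uses an unbounded $\sigma'$ and a long training run. The failure at large width depends on neither. It also occurs for a smoothed Leaky ReLU after one step of size $\sqrt m$, the large-step scaling of \citet{ba}.

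\begin{theorem}\label{thm:leaky}
Let $\sigma(0)=0$ and $\sigma'(z)=1+\min\{\max\{z,0\},1\}$, so that $L=\beta=1$, and train for one step of size $\sqrt m$. Suppose that $d\to\infty$ and $m/d\to\infty$. Fix a unit vector $\be\in P^\perp$ and let $R=d/\sqrt m=o(\sqrt d)$. Then with probability tending to $1$,
\[
\norm{\Delta(\bx_1,R\be)}\ge\frac13\qquad\text{and}\qquad\norm{\Pi\nabla N(\bx_1)}\le3~.
\]
\end{theorem}

\begin{remark}[The gaps in the original argument]
The proof in \citet{malt} applies Bernstein's inequality to the contributions of the neurons, which requires them to be independent and centered. They are so at initialization, but after training $\bw_i^\top\bx$ depends on $u_i$. This accounts for the failure at large width. At small width, the proof produces a term of order $1/\sqrt m$ that is missing from the statement. Replacing $\log(1/\delta)/m$ by $\log(1/\delta)/\sqrt m$, as in \citet{bubeck}, repairs only the second problem. For $\delta\le1/2$ the amended bound follows from Theorem~\ref{thm:upper} for all $m\le44\,d\log(m/\delta)$, and Theorem~\ref{thm:leaky} refutes it at $m=d^2$.
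\end{remark}

\section{Conclusions}

For a two-layer network trained on a subspace, the worst-case Lipschitz constant of the gradient in the orthogonal directions is exactly $L\norm{W}^2/\sqrt m$. Almost linearity therefore reduces to the norm of one Gaussian matrix, and it is guaranteed on the whole mesoscopic scale when the width is proportional to the dimension. Extending this guarantee to much wider networks requires further assumptions, on the activation or on the training. It would be interesting to know which natural assumptions suffice, and what replaces the spectral bound for ReLU networks.

\appendix

\section{Proofs from Section~\ref{sec:bounds}}\label{app:bounds}

For $g\sim\Ncal(0,1)$ we use the identities $\E e^{tg}=e^{t^2/2}$ and, for $t<1/2$, $\E e^{tg^2}=(1-2t)^{-1/2}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Differentiating $N$ gives
\begin{equation}\label{eq:h}
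\Delta(\bx,\bv)=W^\top\bh~,\qquad h_i=u_i\left(\sigma'\big(\bw_i^\top\bx+(W\bv)_i\big)-\sigma'\big(\bw_i^\top\bx\big)\right).
\end{equation}
Since $|h_i|\le L|(W\bv)_i|/\sqrt m$, we get $\norm{\Delta(\bx,\bv)}\le L\norm{W}^2\norm{\bv}/\sqrt m$. This is the first inequality.

For the second, draw $\by\sim\Ncal(\mathbf 0,I_m)$ and $\bz\sim\Ncal(\mathbf 0,I_n)$, independently of each other and of $G$. If $\bq$ is a top right singular vector of $G$, then $\norm{G\bz}\ge\norm{G}\,\bq^\top\bz$, and $\bq^\top\bz$ is standard Gaussian given $G$. On the other hand, given $\bz$, the vector $G\bz$ is distributed as $\norm{\bz}\by$. Therefore
\begin{equation}\label{eq:mgf}
\E e^{\norm{G}^2/8}\;\le\;\E e^{\norm{G\bz}/2}\;=\;\E e^{\norm{\by}\norm{\bz}/2}\;\le\;\E e^{(\norm{\by}^2+\norm{\bz}^2)/4}\;=\;2^{(m+n)/2}\;<\;e^{3(m+n)/8}~.
\end{equation}
By Markov's inequality, $d\norm{W}^2=\norm{G}^2\le3(m+n)+8\log(1/\delta)$ with probability $>1-\delta$. This event does not involve $\bx$, $\bv$ or the training step.

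Finally, $A\le B$ under \eqref{eq:window}. Indeed, as $n\le d$ and $3\sqrt{11}<10$, each of $\frac{3\sqrt m}{d}$ and $\frac{3n}{d\sqrt m}$ is at most $10\sqrt{\log(m/\delta)/n}$, and $m\le6d^2$ gives $\frac{8}{d\sqrt m}\le\frac{20}{m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We have $\Pi\nabla N(\bx)=W^\top\bc$, where $c_i=u_i\sigma'(\bw_i^\top\bx)$ and so $\norm{\bc}\ge\beta$. Since $\bx\in P$, the vector $\bc$ is independent of $W$. Hence
\begin{equation}\label{eq:chi}
\norm{\Pi\nabla N(\bx)}^2=\norm{\bc}^2X/d\qquad\text{with }X\sim\chi^2_n~.
\end{equation}
It remains to recall the lower tail of $X$ (as in \citet{laurent}). For $t>0$ we have $\E e^{t(n-X)}=e^{nt}(1+2t)^{-n/2}<e^{nt^2}$, so Markov's inequality gives $\Pr(X\le n(1-2t))<e^{-nt^2}$. Take $t=\sqrt{\log(1/\delta)/n}$.
\end{proof}

If $\sigma'\le(1+\epsilon)\beta$ everywhere, then $\norm{\bc}\le(1+\epsilon)\beta$. Since $X/n\to1$ in probability, \eqref{eq:chi} shows that the factor $\sqrt{n/d}$ cannot be dropped.

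\subsection{Proof of Corollary~\ref{cor:linear}}

\begin{proof}
Apply both theorems with $\delta=e^{-n/16}$. With probability $>1-2\delta$, the supremum is at most $LR\left(3\sqrt m/d+4/\sqrt m\right)=o(1)$, while $\norm{\Pi\nabla N(\bx)}\ge\beta\sqrt{n/(2d)}=\Omega(1)$.
\end{proof}

\section{Proofs from Section~\ref{sec:tight}}\label{app:tight}

Let $s_i=\sqrt m\,u_i\in\{\pm1\}$, and let $a_i(t)$ and $N_t$ be the values of $\bw_i^\top\bx_1$ and $N(\bx_1)$ after $t$ steps. For our dataset and loss, gradient descent reads
\begin{equation}\label{eq:gd}
a_i(t+1)=a_i(t)+\gamma_t\,s_i\,\sigma'(a_i(t))~,\qquad\gamma_t:=\frac{\eta}{\sqrt m\,(1+e^{N_t})}>0~.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:equality}}

\begin{proof}
Here $\sigma'(z)=\beta+L|z|$, so \eqref{eq:gd} gives $\sigma'(a_i(t+1))\le(1+L\gamma_t)\,\sigma'(a_i(t))$. Suppose that $\sum_t\gamma_t<\infty$. Then every $a_i(t)$ stays bounded, hence so does $N_t$, and so $\gamma_t$ is bounded away from zero, a contradiction. Therefore, for every $i$,
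\[
s_ia_i(T)\ge s_ia_i(0)+\beta\sum_{t<T}\gamma_t\longrightarrow\infty~.
\]
Once $s_ia_i\ge R\norm{W}$ for all $i$, we have $|a_i+(W\bv)_i|-|a_i|=s_i(W\bv)_i$ whenever $\norm{\bv}\le R$. The vector $\bh$ in \eqref{eq:h} then equals $LW\bv/\sqrt m$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:valid}}

\begin{proof}
\emph{Item 1.} Sufficiency is the first inequality of Theorem~\ref{thm:upper}. For necessity, let $M_T$ be the supremum of $\norm{\Delta(\bx_1,\bv)}$ over $\norm{\bv}\le R$, after $T$ steps of the run in Theorem~\ref{thm:equality}. For every initialization, $M_T=LR\norm{W}^2/\sqrt m$ for all large $T$. If $b$ is valid, bounded convergence gives
\[
1-\delta\le\Pr(M_T\le LRb)\longrightarrow\Pr\left(\norm{W}^2/\sqrt m\le b\right).
\]
Only the fixed input $\bx_1$ was used.

\emph{Item 2.} Let $k=\max\{m,n\}$ and $\tau=bd\sqrt m$, so that $\Pr(\norm{G}^2>\tau)\le\delta\le1/2$. The norm of $G$ is at least that of its first row and of its first column, so $\norm{G}^2$ dominates a $\chi^2_k$ variable. The median of $\chi_k^2$ is positive and asymptotic to $k$, and hence $\tau\ge c_0k$ for an absolute $c_0>0$. Also, by bounding the Gaussian density on $[\sqrt\tau,\sqrt\tau+1]$ from below,
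\[
\delta\ge\Pr\left(G_{11}>\sqrt\tau\right)\ge\frac{e^{-(\sqrt\tau+1)^2/2}}{\sqrt{2\pi}}\ge e^{-\tau-2}~.
\]
Thus $3(m+n)+8\log(1/\delta)\le6k+8\tau+16\le(8+22/c_0)\,\tau$. Now divide by $d\sqrt m$.

\emph{Item 3.} Since $\chi^2_k/k\to1$ in probability, Item~1 shows that for fixed $\delta$ and $k\to\infty$, every valid $b$ satisfies
\begin{equation}\label{eq:valid}
b\ge(1-o(1))\,\frac{\max\{m,n\}}{d\sqrt m}~.
\end{equation}
For $n=\Omega(d)$ the right side is $\Omega\left(\sqrt m/d+1/\sqrt m\right)$, whereas $B=O\big(\sqrt{\log(m)/d}+1/m\big)$. If $m=\omega(d\log d)$, then $m/\log m=\omega(d)$, and so $B=o(\sqrt m/d)$. If $m\to\infty$ and $m=o(d/\log d)$, then $m\log m=o(d)$, and so $B=o(1/\sqrt m)$. In both cases $B$ violates \eqref{eq:valid}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:leaky}}

\begin{proof}
Limits of random variables are taken in probability. At initialization, $a_1(0)\sim\Ncal(0,1/d)$ and $\E N_0^2=\E\sigma(a_1(0))^2\le4/d$. Hence \eqref{eq:gd} with $\eta=\sqrt m$ gives $a_1(1)-s_1/2\to0$.

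Let $g_i=(G\be)_i$. These are independent standard Gaussians, independent of the signs. The perturbation $R\be$ moves the input of neuron $i$ from $a_i(1)$ to $a_i(1)+\sqrt{d/m}\,g_i$. Let $\kappa_i\in[0,1]$ be the difference quotient of $\sigma'$ between these two points. By \eqref{eq:h},
\[
\be^\top\Delta(\bx_1,R\be)=\frac1m\sum_{i=1}^m s_i\kappa_ig_i^2~.
\]
The slope of $\sigma'$ is $1$ near $1/2$ and $0$ near $-1/2$, and $d/m\to0$. So $p:=\Pr(\kappa_1\ne\mathbf 1\{s_1=1\})\to0$. The neurons are exchangeable and $\E g_1^4=3$, so the Cauchy--Schwarz inequality gives
\[
\E\left|\be^\top\Delta(\bx_1,R\be)-\frac1m\sum_{i=1}^m\mathbf 1\{s_i=1\}\,g_i^2\right|\le\sqrt{3p}\longrightarrow0~.
\]
By the law of large numbers, $\be^\top\Delta(\bx_1,R\be)\to1/2$, which proves the first claim. For the second, $\sigma'\le2$ and \eqref{eq:chi} give $\norm{\Pi\nabla N(\bx_1)}^2\le4X/d$, and $\Pr(X>2d)\le2/d$ by Chebyshev's inequality.
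\end{proof}

\subsection{The Constant in the Original Bound}\label{app:constant}

We justify the claim about $20+o(1)$ made in the introduction. For $\alpha_1,\alpha_2\in(0,1)$, repeat \eqref{eq:mgf} with the exponent $\sqrt{\alpha_1\alpha_2}\norm{G\bz}$, using $2\sqrt{\alpha_1\alpha_2}\norm{\by}\norm{\bz}\le\alpha_1\norm{\by}^2+\alpha_2\norm{\bz}^2$, which is almost surely strict. This gives
\[
\E e^{\alpha_1\alpha_2\norm{G}^2/2}<(1-\alpha_1)^{-m/2}(1-\alpha_2)^{-n/2}~.
\]
So Theorem~\ref{thm:upper} also holds with the numerator of $A$ replaced by
\[
\frac{1}{\alpha_1\alpha_2}\left(m\log\frac1{1-\alpha_1}+n\log\frac1{1-\alpha_2}+2\log\frac1\delta\right).
\]
Let $\epsilon>0$. If $m\ge n$, take $\alpha_1$ close to $0$ and $\alpha_2$ close to $1$, and otherwise do the reverse. The numerator is then at most $(1+\epsilon)\max\{m,n\}+C_\epsilon\left(\min\{m,n\}+\log(1/\delta)\right)$.

Now fix $\delta$, and let $n\to\infty$ along parameters for which $B$ is valid. By passing to subsequences, we may assume that $m/n$ converges in $[0,\infty]$. If the limit is positive and finite, then \eqref{eq:window} eventually holds, and $A\le B$. If it is $0$ or $\infty$, then \eqref{eq:valid} with $b=B$ shows that the tuned bound is at most $(1+\epsilon+o(1))B$. Since $\epsilon$ is arbitrary, the claim follows.

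\end{document}
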